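# Limits to parsimony: size lower bounds for neural network portfolio strategies under downside-risk objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single neural network with inputs time and wealth and a softmax output defines a portfolio strategy for any number $N$ of rebalancing dates. We show that under downside-risk objectives its size must nevertheless grow with $N$, even in a two-asset Black–Scholes market without short-selling or leverage. Performance is measured by $\log(1+\text{Sortino ratio})$, whose optimal value in a fixed market has order $N^{1/4}$. Every fixed sigmoid architecture, with unrestricted weights, attains only $O(N^{1/4-\kappa})$ for some $\kappa>0$, whereas two hidden layers of width $O(\log N)$ attain any prescribed fraction below one of the optimum. Piecewise affine networks need $\sqrt N$ pieces and boundary lines, up to a logarithmic factor, to attain a constant fraction. ReLU networks of fixed depth therefore need width polynomial in $N$. For the mean–semivariance objective, in a regime of short horizons and very high risk aversion, every fixed sigmoid or ReLU architecture captures a vanishing share of the optimal gain over cash.

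## 1 Introduction

We ask how large a neural network (NN) must be to solve the dynamic portfolio problems

$$
\sup_{\mathcal P\in\mathcal A}\ \frac{E[W_N-w_0]}{\|(W_N-w_0)^-\|_2}\tag{1.1}
$$

and

$$
\sup_{\mathcal P\in\mathcal A}\ \Big\{E[W_N]-\rho\,\|(W_N-E[W_N])^-\|_2^2\Big\}.\tag{1.2}
$$

Here $W_N$ is the wealth after $N$ rebalancing periods, $w_0$ is the initial wealth, $x^-=\max(-x,0)$, and $\mathcal A$ excludes short-selling and leverage. Problem (1.1) maximizes the Sortino ratio. Problem (1.2) is the mean–semivariance problem of van Staden, Forsyth and Li (2023).

Those authors represent the entire strategy by one NN evaluated at the current time and wealth. They call the method parsimonious, because adding dates adds no parameters, and they prove convergence as the width and sample size grow with $N$ fixed. The natural strengthening would be that the width needed for a given relative accuracy is also independent of $N$. We show that this is false.

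Three strands of earlier work are relevant.

- **Convergence of NN strategies.** Chen and Dang (2026) extend the convergence theory to discontinuous controls, and Reppen and Soner (2023) study the overlearning caused by finite training sets. Both keep the dates fixed. Our obstruction concerns approximation, so it persists with unlimited data and exact optimization.

- **Downside risk.** The mean–semivariance optimum is attained in one period (Jin, Markowitz and Zhou, 2006), but generally not in unconstrained continuous time (Jin, Yan and Zhou, 2005). Similarly, the best gain–loss ratio in the Black–Scholes model is infinite (Biagini and Pınar, 2013). Both continuous-time results use cheap claims on rare events. Our good strategies create such claims by a variant of constant proportion portfolio insurance (Black and Perold, 1992), limited by the gap risk of discrete trading (Balder, Brandl and Mahayni, 2009).

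- **Networks of bounded size.** We borrow the counting of linear regions (Montúfar et al., 2014), the use of o-minimality for sigmoid networks (Macintyre and Sontag, 1993), and the difference quotients that make sets of networks non-closed (Petersen, Raslan and Voigtlaender, 2021).

We know of no published size lower bound that grows with $N$ in this setting. Measuring performance by $\log(1+\text{Sortino ratio})$ in a two-asset Black–Scholes market, we make the following contributions.

(i) Every fixed sigmoid architecture falls short of the optimum by a power of $N$.

(ii) A piecewise affine network of complexity $k$ attains $O(\sqrt{k\log N})$.

(iii) Explicit networks show that the power in (i) must tend to zero with the width when there are at least two hidden layers, that logarithmic width suffices, and that the threshold $k\approx\sqrt N$ implied by (ii) is sharp up to a logarithm.

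Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Appendix A contains auxiliary estimates, Appendix B the lower bounds, and Appendix C the constructions.

## 2 Problem formulation

There is a risk-free asset with zero interest and a geometric Brownian motion with drift $\mu$ and volatility $\sigma$. Rebalancing occurs at $t_m=mT/N$, $0\le m<N$, without contributions. Put

$$
s=\sigma\sqrt{T/N},\qquad \lambda=\mu\sqrt T/\sigma .
$$

The gross risky return in period $m$ is

$$
1+sZ_m=\exp\big(s\xi_m+s\lambda N^{-1/2}-s^2/2\big),
$$

with independent standard normal $\xi_m$. Let $\mathcal F_m$ be generated by $\xi_0,\dots,\xi_{m-1}$. A strategy $\mathcal P\in\mathcal A$ is an adapted sequence of risky fractions $p_m\in[0,1]$, and

$$
W_0=w_0>0,\qquad W_{m+1}=W_m(1+p_msZ_m).
$$

**Assumption 2.1** (Market parameters). For a fixed $K\ge1$, we have $0<\sigma\sqrt T\le K$ and $1/N\le\lambda\le K$.

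This assumption is in force throughout, and all estimates are uniform under it. It covers every fixed market with $\mu>0$, and it also allows the horizon to shrink with $N$.

### 2.1 Investment objectives

Let $\mathrm{So}(\mathcal P)$ be the ratio in (1.1), set to zero for the all-cash strategy. For $\mathcal C\subseteq\mathcal A$, define

$$
\Gamma_N(\mathcal C)=\sup_{\mathcal P\in\mathcal C}\log(1+\mathrm{So}(\mathcal P)).
$$

Let $V_N(\mathcal C;\rho)$ be the supremum in (1.2) over $\mathcal C$, minus the all-cash value $w_0$.

### 2.2 Neural network strategies

Write $\psi(x)=1/(1+e^{-x})$. With two assets, a softmax output means

$$
p_m=\psi(f(t_m,W_m)),
$$

where the *logit* $f$ is an affine function of the last hidden layer.

The class $\mathcal N_{L,h}$ consists of these strategies for fully connected networks with $L$ hidden layers of $h$ sigmoid nodes and arbitrary real weights and biases. This is the architecture of van Staden, Forsyth and Li, with their minimal feature vector.

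They also allow ReLU activations. A logit has *complexity at most $k$* if there are affine functions $f_1,\dots,f_k,l_1,\dots,l_k$ of $(t,w)$ with the following property. For each $t$, on every interval where no $l_j(t,\cdot)$ changes sign, $f(t,\cdot)$ equals one of the $f_i(t,\cdot)$. Denote the resulting class by $\mathcal L_k$.

A ReLU network with $L$ hidden layers of width $h$ has complexity at most $(h+1)^{2L}$. Indeed, each layer cuts each existing planar region by at most $h$ lines, into at most $(h+1)^2$ regions.

## 3 Size bounds

We begin with the two lower bounds on size. Neither restricts the weights.

**Theorem 3.1** (Sigmoid networks of fixed size). *For all $L,h\ge1$ there is $\kappa=\kappa(L,h)>0$ such that, for all sufficiently large $N$,*

$$
\Gamma_N(\mathcal N_{L,h})\le\lambda N^{1/4-\kappa}.
$$

*Proof.* See Appendix B.1. ∎

**Theorem 3.2** (Piecewise affine networks). *There is $C=C(K)$ such that, for all sufficiently large $N$ and all $k\ge1$,*

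$$
\Gamma_N(\mathcal L_k)\le C\lambda\sqrt{k\log N}.
$$

*Proof.* See Appendix B.2. ∎

The next theorem supplies the benchmark for these bounds and shows how far they can be strengthened.

**Theorem 3.3** (Sizes that suffice). *Let $c_*=136^{1/4}/3$. Then $\Gamma_N(\mathcal A)=(c_*+o(1))\lambda N^{1/4}$. Moreover, there are constants $c,C,C_\varepsilon>0$ such that the following hold for sufficiently large $N$.*

*(i) For fixed $\varepsilon>0$, if $L\ge2$ and $h\ge C_\varepsilon\log N$, then $\Gamma_N(\mathcal N_{L,h})\ge(c_*-\varepsilon)\lambda N^{1/4}$.*

*(ii) For $L\ge2$ and fixed $h\ge C$, we have $\Gamma_N(\mathcal N_{L,h})\ge\lambda N^{1/4-C/h}$.*

*(iii) Some ReLU network with one hidden layer, of width and complexity at most $C\sqrt N$, has $\log(1+\mathrm{So})\ge c\lambda N^{1/4}$.*

*Proof.* See Appendix C.1. ∎

Thus attaining a constant fraction of $\Gamma_N(\mathcal A)$ requires $k\gtrsim\sqrt N/\log N$. For ReLU networks of fixed depth $L$, it requires $h\gtrsim(\sqrt N/\log N)^{1/(2L)}$.

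**Corollary 3.4** (Mean–semivariance). *Suppose that $\lambda N^{1/4}\to x\in(0,\infty)$ and $\rho sw_0\ge e^{\sqrt N}$. Then*

$$
4\rho V_N(\mathcal A;\rho)\to(1-e^{-c_*x})^2 .
$$

*In contrast, $4\rho V_N(\mathcal C;\rho)\to0$ if $\mathcal C=\mathcal N_{L,h}$ with $L,h$ fixed, or if $\mathcal C=\mathcal L_k$ with $k=o(\sqrt N/\log N)$.*

*Proof.* See Appendix C.2. ∎

For fixed $\mu$ and $\sigma$, this regime has $T\asymp N^{-1/2}$.

**Remark 3.1** (Mechanism). Informally, a good strategy sets aside a small stake and invests a large multiple of its current value. The logit must then follow the logarithm of that value over many scales. A fixed sigmoid network follows it only within a narrow moving window, and the stake eventually drops out of the window. A small piecewise affine network leaves a range of scales on which it cannot reduce its exposure after losses.

**Remark 3.2** (Scope). The results concern relative accuracy, and the stakes involved are tiny compared with $w_0$. They do not contradict convergence for fixed $N$, or the experiments of van Staden, Forsyth and Li. They use wealth itself as the input, and the softmax output.

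They also use the absence of downward jumps. In a jump diffusion with such jumps, raising their intensity gives a martingale measure with a square-integrable density $D\ge d>0$. Then $\mathrm{So}\le\|D/d-1\|_2$ for every $N$.

## 4 Conclusion

Sharing one network across dates removes $N$ from the parameter count, but not from the size needed for downside-risk objectives. In the Black–Scholes market, the activation function makes an exponential difference: at depth two, logarithmic width suffices for sigmoids, while ReLUs need polynomial width.

Our proof gives no explicit value of $\kappa(L,h)$. The exact growth of the necessary sigmoid width, which is unbounded and at most logarithmic for $L\ge2$, remains open.

## References

- Aschenbrenner, M. and van den Dries, L. (2023). Analytic Hardy fields. arXiv preprint.
- Balder, S., Brandl, M. and Mahayni, A. (2009). Effectiveness of CPPI strategies under discrete-time trading. *J. Econ. Dyn. Control* 33.
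- Biagini, S. and Pınar, M. Ç. (2013). The best gain-loss ratio is a poor performance measure. *SIAM J. Financial Math.* 4.
- Black, F. and Perold, A. (1992). Theory of constant proportion portfolio insurance. *J. Econ. Dyn. Control* 16.
- Chen, C. and Dang, D.-M. (2026). Convergence of neural network policies for risk–reward optimization. arXiv:2603.06563.
- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Geman, H., El Karoui, N. and Rochet, J.-C. (1995). Changes of numéraire, changes of probability measure and option pricing. *J. Appl. Probab.* 32.
- Jin, H., Markowitz, H. and Zhou, X. Y. (2006). A note on semivariance. *Math. Finance* 16.
- Jin, H., Yan, J.-A. and Zhou, X. Y. (2005). Continuous-time mean–risk portfolio selection. *Ann. Inst. H. Poincaré Probab. Statist.* 41.
- Macintyre, A. and Sontag, E. (1993). Finiteness results for sigmoidal "neural" networks. *STOC*.
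- Montúfar, G., Pascanu, R., Cho, K. and Bengio, Y. (2014). On the number of linear regions of deep neural networks. *NeurIPS*.
- Petersen, P., Raslan, M. and Voigtlaender, F. (2021). Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21.
- Reppen, A. M. and Soner, H. M. (2023). Deep empirical risk minimization in finance: looking into the future. *Math. Finance* 33.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- van den Dries, L., Macintyre, A. and Marker, D. (1997). Logarithmic-exponential power series. *J. London Math. Soc.* 56.
- van Staden, P. M., Forsyth, P. A. and Li, Y. (2023). A parsimonious neural network approach to solve portfolio optimization problems without using dynamic programming. arXiv:2303.08968.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

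## Appendix A: Auxiliary estimates

### A.1 Notation

Throughout, $N$ is large. Constants $c,C>0$ may change from line to line, and may depend on $K$ and on parameters declared fixed. A quantity is *negligible* if it is $O(\exp(-cN^{1/3}))$. This property survives square roots and multiplication by $\exp(CN^{0.26})$. We write $E_m=E[\,\cdot\mid\mathcal F_m]$.

The definition of $Z$ shows that its density is bounded by $C$, and that

$$
EZ=\lambda N^{-1/2}(1+O(1/N)),\quad EZ^2=1+O(1/N),\quad EZ^4\le C,\quad P(Z\le-2)\ge c.\tag{A.1}
$$

Gaussian tail estimates, together with $Z\ge\xi-s/2$, give uniformly for $N^{1/5}\le z\le N^{1/3}$

$$
\log P(\pm Z\ge z)=-(1+o(1))z^2/2,\qquad \|(Z+z)^-\|_2^2\le2e^{-z^2/2}.\tag{A.2}
$$

They also give

$$
P(|Z|>N^2)\le\exp(-cN\log^2N).\tag{A.3}
$$

Put $G=N^{-1/2}\sum_m\xi_m$. The martingale measure $Q$ has density $D=\exp(-\lambda G-\lambda^2/2)$, and $ED^2=e^{\lambda^2}$.

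A *gain process* satisfies $X_0=0$ and $X_{m+1}=X_m+\pi_mZ_m$, with adapted square-integrable $\pi_m\ge0$. It is a $Q$-martingale, so $X_N^-=0$ forces $X=0$. Call it *normalized* if $\|X_N^-\|_2=1$. Let $S$ be the supremum of $EX_N$ over normalized gain processes.

Every admissible strategy other than all-cash gives a normalized process with $EX_N=\mathrm{So}$, through

$$
\eta=\|(W_N-w_0)^-\|_2,\qquad X_m=(W_m-w_0)/\eta,\qquad \pi_m=sW_mp_m/\eta.\tag{A.4}
$$

### A.2 Reduction to a multiplicative process

**Lemma A.1** (Basic bounds). *Let $X$ be normalized and $\tau\le N$ a stopping time.*

*(a) $\|X_\tau^-\|_2\le C$, $E[\pi_m^2;\pi_m\ge X_m]\le C$, and $\|X_N\|_2\le C^N$. In particular, $S<\infty$.*

*(b) For $F\in\mathcal F_m$, we have $E[X_N;F]\le(1+S)\big(E[X_m^+;F]+P(F)^{1/2}\big)$.*

*(c) For $g\ge0$ and $\theta\ge1$, we have $1+\theta E[X_\tau^+;G\le g]-EX_\tau^-\le\theta e^{\lambda(g+C)}$.*

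*Proof.* (a) The first bound follows from

$$
X_\tau^-\le E^Q[X_N^-\mid\mathcal F_\tau]\le e^{\lambda^2/2}E[(X_N^-)^2\mid\mathcal F_\tau]^{1/2}.
$$

If $\pi_m\ge X_m$ and $Z_m\le-2$, then $X_{m+1}\le-\pi_m$. This proves the second bound. Hence $\|X_{m+1}\|_2\le C(1+\|X_m\|_2)$, which proves the third.

(b) Conditionally on $\mathcal F_m$, the remaining trades form a gain process over at most $N$ periods. Therefore

$$
E_mX_N-X_m\le S\big(X_m^++E_m[(X_N^-)^2]^{1/2}\big).
$$

Integrate over $F$ and use Cauchy–Schwarz.

(c) Put $a=E^QX_\tau^+=E^QX_\tau^-$, so that $a\le E^QX_N^-\le e^{\lambda^2/2}$. Then

$$
E[X_\tau^+;G\le g]\le e^{\lambda g+\lambda^2/2}a,\qquad EX_\tau^-\ge a-\|D-1\|_2\|X_\tau^-\|_2\ge a-C\lambda .
$$

The left side in (c) is thus at most $\theta e^{\lambda g+\lambda^2}+C\lambda$. ∎

We next weight paths by the value of the stake, as in a change of numéraire (Geman, El Karoui and Rochet, 1995). Put

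$$
\bar Z_m=Z_m1_{\{|Z_m|\le N^{1/5}\}},\qquad \delta=E\bar Z=\lambda N^{-1/2}(1+O(1/N)).
$$

For adapted $0\le v_m\le N^{-0.24}$, define

$$
U_m=\prod_{i<m}(1+v_i\bar Z_i),\qquad A_m=\sum_{i<m}v_i^2,\qquad \frac{d\tilde P}{dP}=\frac{U_N}{\prod_{i<N}(1+v_i\delta)}.\tag{A.5}
$$

**Lemma A.2** (Weighted dynamics). *Let $\Delta_m=\log(1+v_m\bar Z_m)$ and $e_m=v_m^3+v_mN^{-1/2}\le2N^{-0.72}$. Then*

$$
\tilde E_m\Delta_m=\tfrac12v_m^2+O(e_m),\qquad \tilde E_m\Delta_m^2=v_m^2+O(e_m),\qquad \tilde E_m|\Delta_m|^3=O(e_m).
$$

*A $\tilde P$-martingale with increments $O(1)$ and conditional variances $O(N^{-0.48})$ stays within $N^{0.43}$ of its initial value, except with negligible probability. In particular, with the same exception,*

$$
\max_m|\log U_m-A_m/2|\le2N^{0.43}.\tag{A.6}
$$

*These statements also hold conditionally on $\mathcal F_\tau$, for processes started at a stopping time $\tau$.*

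*Proof.* The one-step density is $(1+v_m\bar Z_m)/(1+v_m\delta)$, and $|v_m\bar Z_m|\le N^{-0.04}$. Taylor expansion and (A.1) give the moments.

Freedman's (1975) inequality bounds the probability of a maximal deviation $t$ by $2\exp(-t^2/(2V+2Mt))$, where $M$ bounds the increments and $V$ the total conditional variance. Here this is $O(\exp(-cN^{0.34}))$. Finally, $\sum e_m=O(N^{0.28})$. ∎

Fix $\varepsilon\in(0,1/2]$, and let $N^{0.48}\le b\le\sqrt N$. Define

$$
\bar x=\max(x,e^b),\qquad z(x)=\sqrt{2(1-\varepsilon)\min(\log\bar x,N^{0.6})}.
$$

For a normalized $X$, call date $m$ *reckless* if $\pi_m>\bar X_m/z(X_m)$. Let $\tau$ be the first date that is reckless or has $X_m\ge e^{2b}$, and put $\tau=N$ if there is none.

Call a date $m\in[\tau,N)$ *live* if:

- every $i\in[\tau,m]$ is not reckless and has $X_i\ge e^b$;
- $|Z_i|\le N^{1/5}$ for every $i\in[\tau,m)$.

Use (A.5) with $v_m=\pi_m/X_m$ at live dates and $v_m=0$ otherwise. At a live date,

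$$
X_\tau\ge e^{2b},\qquad X_m=X_\tau U_m,\qquad v_m\le1/z(X_m)\le b^{-1/2}.\tag{A.7}
$$

**Lemma A.3** (Reduction). *Suppose that $0\le\Sigma\le CN^{3/4}$ and that $\tilde P(\sum v_m>\Sigma\mid\mathcal F_\tau)$ is uniformly negligible. Then*

$$
1+EX_N\le\exp\big(\delta\Sigma+5\lambda\sqrt b\big)+(1+S)\cdot\text{negligible}.
$$

*Proof.* Write $Y=X_\tau$. Before $\tau$ we have $\pi_m\le e^{2b}$, so $\|Y\|_2\le CNe^{2b}$. By Cauchy–Schwarz, $E[Y^+;G>4\sqrt b]$ is negligible. Lemma A.1(a) and (c) then give $EY^+\le e^{CN^{1/4}}$.

We claim that $E[1+X_{m+1}^+;F]$ is negligible for each of the following events $F\in\mathcal F_{m+1}$.

1. *Date $m$ is reckless.* The event $Z_m\le-z(X_m)-1$ forces $X_{m+1}\le-\pi_m$. By (A.2),
$$
E_m(X_{m+1}^-)^2\ge\pi_m^2\bar X_m^{-1+\varepsilon/2}\ge\pi_me^{\varepsilon b/2}/N .
$$
So $E[\pi_m;F]$ is negligible by Lemma A.1(a). Also $E_m[1+X_{m+1}^+]\le CN\pi_m$ on $F$.

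2. *Date $m$ is live and $|Z_m|>N^{1/5}$.* Here $1+X_{m+1}^+\le Y^+U_m(2+|Z_m|)$ and $E[Y^+U_m]\le e^{CN^{0.26}}$. Use independence, (A.1) and (A.2).

3. *Date $m$ is live and $X_{m+1}<e^b$.* The expectation is at most $2e^bP(Y\ge e^{2b})\le2e^{-b}EY^+$.

Let $\mathcal E$ be the union of these $3N$ events. Make them disjoint in time order and apply Lemma A.1(b). Then $E[X_N;\mathcal E]\le(1+S)\cdot$negligible, and $P(\mathcal E)$ is negligible.

Outside $\mathcal E$, every date from $\tau$ on is live, so $X_N=Y^+U_N-Y^-$. Moreover,

$$
E[U_N\mid\mathcal F_\tau]=\tilde E\Big[\prod(1+v_m\delta)\Bigm|\mathcal F_\tau\Big]\le e^{\delta\Sigma}+\text{negligible}.
$$

Hence $E[X_N;\mathcal E^c]\le e^{\delta\Sigma}EY^+-EY^-+$ negligible. Apply Lemma A.1(c) with $g=4\sqrt b$. ∎

**Lemma A.4** (Benchmark). $\log(1+S)\le(c_*+o(1))\lambda N^{1/4}$.

*Proof.* First suppose that $v_m^2A_{m+1}\le1$ for every $m$. For $a>0$, let

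$$
j(A)=\sup_{0<v\le A^{-1/2}}\frac{(v-1/(2a))^+}{v^2}.
$$

This nonincreasing function equals $a/2$ on $(0,a^2]$, equals $\sqrt A-A/(2a)$ on $[a^2,4a^2]$, and vanishes afterwards. Since $v_m\le1/(2a)+j(A_{m+1})v_m^2$,

$$
\sum v_m\le\frac N{2a}+\int_0^\infty j(A)\,dA=\frac N{2a}+\frac{17}{12}a^3 .
$$

For $a=(2N/17)^{1/4}$, the right side is $c_*N^{3/4}$.

Now take $b=N^{0.48}$. On (A.6), a live date has $\log X_m\ge A_{m+1}/2$, and $A_{m+1}\le N^{0.52}$ always holds. So (A.7) gives $v_m^2A_{m+1}\le1/(1-\varepsilon)$. After rescaling $v$, Lemma A.3 applies with $\Sigma=c_*(1-\varepsilon)^{-1/4}N^{3/4}$.

Take the supremum over $X$ and absorb the negligible multiple of $1+S<\infty$. Since $\lambda\ge1/N$ and $\varepsilon$ is arbitrary, the claim follows. ∎

From now on, the error term in Lemma A.3 is itself negligible.

## Appendix B: Proofs of the lower bounds

### B.1 Proof of Theorem 3.1

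We use two groups of known facts. "Definable" refers to the real field with exponentiation.

**O-minimality** (Wilkie, 1996; van den Dries, 1998). A definable family of nonempty sets has a definable selection. Within a definable family, the following numbers are uniformly bounded:

- the components of a subset of $\mathbb R$;
- the monotone pieces of a function of one variable;
- the points and $C^1$ graphs needed to partition a planar set with finite vertical fibres.

**Transseries** (van den Dries, Macintyre and Marker, 1997). The germs at $+\infty$ of definable functions embed, as an ordered exponential field over $\mathbb R$, in the field $\mathbb T$ of logarithmic-exponential series. Its elements are formal sums of monomials with real coefficients. Each coefficient of a product, or of a power series in an infinitesimal, is a finite sum of products of coefficients.

Every $g\in\mathbb T$ splits as $g_\infty+g_0+g_1$, with $g_\infty$ purely infinite, $g_0$ real and $g_1$ infinitesimal. Moreover,

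$$
e^g=e^{g_\infty}e^{g_0}\sum_n g_1^n/n!,
$$

where $e^{g_\infty}$ is a monomial. Each series has countably many terms, because $\mathbb T$ has no uncountable well-ordered subset (Aschenbrenner and van den Dries, 2023).

**Lemma B.1** (The logarithm is not a limit). *For all $L,h$ there is $\varepsilon_0>0$ such that every one-input sigmoid network $f$ of that size, with affine output, satisfies*

$$
\sup_{1\le x\le e}|f(x)-\log x|\ge\varepsilon_0 .
$$

*Proof.* Otherwise there is a definable parameter curve $\theta(r)$, $r\ge1$, along which this supremum is at most $1/r$. Regard the coordinates of $\theta$ as elements of $\mathbb T$.

Let $\mathcal O$ be the smallest ring of functions on $\mathbb R$ that contains the identity, the rationals and all coefficients of these series, and is closed under $\phi\mapsto e^\phi$ and $\phi\mapsto\psi(\phi)$. It is countable, and its members are real analytic on all of $\mathbb R$.

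Fix $x\in[1,e]$. Let $\mathbb T_x$ be the ring of series whose coefficients all belong to $\{\phi(x):\phi\in\mathcal O\}$. We claim that $g\in\mathbb T_x$ implies $\psi(g)\in\mathbb T_x$.

- If $g_\infty=0$, expand $\psi$ at $g_0$. Its Taylor coefficients are rational polynomials in $\psi(g_0)$.
- If $g_\infty>0$, then $e^{-g}\in\mathbb T_x$ is infinitesimal, and $\psi(g)=\sum_n(-e^{-g})^n$.
- If $g_\infty<0$, use $\psi(g)=1-\psi(-g)$.

Thus the germ $r\mapsto f(x;\theta(r))$ belongs to $\mathbb T_x$. Its constant coefficient is its limit $\log x$. So for every $x\in[1,e]$, some $\phi\in\mathcal O$ has $\phi(x)=\log x$.

Since $\mathcal O$ is countable, one $\phi$ agrees with the logarithm at uncountably many points, and hence on $(0,\infty)$. This contradicts the continuity of $\phi$ at zero. ∎

*Proof of Theorem 3.1.* Fix the architecture, and let $\kappa\in(0,1/100]$ be chosen below. Normalize a network strategy by (A.4). For real $m\in[0,N]$ and $w=w_0+\eta e^u$, put

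$$
v(m,u)=\frac{sw\,\psi(f(mT/N,w))}{w-w_0},\qquad
\mathcal D(m)=\{u:N^{-1/4-\kappa}\le v(m,u)\le N^{-1/4+\kappa}\}.
$$

Thus $v(m,\log X_m)=\pi_m/X_m$ when $X_m>0$. Treat the weights, market parameters and thresholds as real parameters of a definable family. Every count supplied by o-minimality below is then at most some $J=J(L,h)$.

*Step 1: the components of $\mathcal D(m)$ are short.* On $\mathcal D(m)$ we have $(w-w_0)/w\le sN^{1/4+\kappa}\le1/2$. Consequently, $\log\psi(f)-u$ has oscillation at most $\ell=2\kappa\log N+\log2$ there.

Suppose $[u_1,u_2]\subseteq\mathcal D(m)$. Since $\psi(f)<1$ at $u_2$, we have $\psi(f)\le1/2$ on $[u_1,u_2-\ell-1]$. On that interval, $f-u$ has oscillation at most $\ell+1$, and hence total variation at most $J(\ell+1)$.

By Lemma B.1, after an affine change of input and a shift of the output bias, $f-u$ varies by at least $\varepsilon_0$ on every unit interval. Therefore

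$$
u_2-u_1\le C_0(1+\kappa\log N),\qquad C_0=C_0(L,h).
$$

Call $\gamma\in\mathcal D(m)$ a *lower edge* if $(\gamma-2,\gamma)$ misses $\mathcal D(m)$. There are at most $J$ components. For $\kappa$ small enough, depending only on $L,h$, every point of $\mathcal D(m)$ therefore lies in $[\gamma,\gamma+B]$ for some lower edge $\gamma$, where $B=0.025\log N$.

Put $\beta=N^{-1/2-\kappa}$. The lower edges split into at most $J$ arcs $m\mapsto\gamma(m)$. Each is either *slow*, meaning a single point or $\gamma'\le\beta$ throughout, or *fast*, meaning $\gamma'>\beta$ throughout.

We will apply Lemma A.3 with $\varepsilon=1/2$ and $b=N^{1/2-2\kappa}$. Condition on $\mathcal F_\tau$. We may assume $X_\tau\ge e^{2b}$, since otherwise all $v_m$ vanish. Set $u_m=\log(X_\tau U_m)$ for $m\ge\tau$.

A *visit* to an arc is a live date in its domain with $u_m\in[\gamma(m),\gamma(m)+B]$. By (A.7), $v_m\le N^{-1/4+\kappa}$. Dates that are not visits thus have $v_m<N^{-1/4-\kappa}$, and contribute at most $N^{1/2-2\kappa}$ to $A_N$.

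*Step 2: slow arcs.* Let $m_1,m_2$ be the first and last visits. On (A.6),

$$
A_{m_2}-A_{m_1}\le2(u_{m_2}-u_{m_1})+8N^{0.43}\le2(B+\beta N)+8N^{0.43}.
$$

So the visits contribute $O(N^{1/2-\kappa})$ to $A_N$.

*Step 3: fast arcs.* Put $q=\log N$ and $x_m=u_m-\gamma(m)+1$. Define an increasing function $\chi$ by

$$
\chi'(x)=\frac1{e^x+e^{-qx}} .
$$

Its oscillation is at most $2$, with $\chi'\le1$ and $|\chi''|+|\chi'''|\le Cq^2$. Also

$$
\chi''+\chi'=\frac{(1+q)\chi'}{1+e^{(1+q)x}}.\tag{B.1}
$$

For consecutive dates in the domain of the arc, from $\tau$ on, we have $\chi(x_{m+1})\le\chi(x_m+\Delta_m-\beta)$. By Lemma A.2,

$$
\tilde E_m\chi(x_m+\Delta_m-\beta)-\chi(x_m)=\tfrac12v_m^2(\chi''+\chi')(x_m)-\beta\chi'(x_m)+O(N^{-0.7}).
$$

If $|x_m|\ge1$, then (B.1) is at most $(1+q)/N$. If $|x_m|<1$, then $u_m\notin\mathcal D(m)$, so $(1+q)v_m^2\le\beta$. In both cases the drift is at most

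$$
-\tfrac12\beta\chi'(x_m)+O(N^{-0.7}).
$$

Since $\chi$ is 1-Lipschitz, the centered terms satisfy the martingale bound of Lemma A.2. Summing gives $\beta\sum\chi'(x_m)\le CN^{0.43}$, except with negligible probability.

At a visit, $\chi'(x_m)\ge ce^{-B}$. The visits therefore contribute at most

$$
Ce^B\beta^{-1}N^{0.43}\,N^{-1/2+2\kappa}=CN^{0.455+3\kappa}\le N^{1/2-\kappa}.
$$

*Step 4: conclusion.* Summing over the arcs gives $A_N\le CN^{1/2-\kappa}$, except with negligible probability. Then $\sum v_m\le\sqrt{NA_N}\le CN^{3/4-\kappa/2}$. Lemma A.3 yields

$$
\log(1+\mathrm{So})\le C\lambda N^{1/4-\kappa/2},
$$

uniformly in the weights. This proves the theorem, with $\kappa/3$ in place of $\kappa$. ∎

### B.2 Proof of Theorem 3.2

Normalize a strategy in $\mathcal L_k$ by (A.4), and put $x_*=w_0/\eta$. In the variable $x=(w-w_0)/\eta$,

$$
\pi_m(x)=s(x_*+x)\psi(f),
$$

and the pieces of $f$ are $f_i=\alpha_i(m)+\beta_ix$, with $\alpha_i$ affine.

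Call the following positive numbers *critical*:

- $x_*$, and $1/|\beta_i|$ for $\beta_i\ne0$;
- the moduli of the nonzero roots in $x$, at all dates, of those functions $l_j$, $f_i$ and $f_i+\log(sx_*)$ that depend on $x$.

Each root is affine in $m$. After its smallest modulus is discarded, its remaining moduli lie within a factor $2N+1$ of one another.

By Lemma A.1(a), we can fix $C_1>1$ with $\|X_N\|_2^4\le C_1^N$. Call $y\in[1,\min(x_*,C_1^N)]$ *free* if $[yN^{-50},yN^{50}]$ contains no critical number. The non-free $y$ in this range have total length at most $Ck\log N$ on the logarithmic scale.

**Lemma B.2** (Free levels are hard to cross). *If $y$ is free, then $P(\max_mX_m\ge y)\le CN^{40}y^{-2}$.*

*Proof.* Let $I=[yN^{-20},y]$. We first show that at each date,

$$
\pi_m\ge y\ \text{ on }I,\quad\text{or}\quad|\pi_m-c_m|\le yN^{-40}\ \text{ on }I\text{ for a constant }c_m\ge0.\tag{B.2}
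$$

On $I$, the logit is a single piece $\alpha+\beta x$. If $|\beta|y<N^{-50}$, then $\pi_m$ has relative variation $O(N^{-50})$ on $I$, because $\log\psi$ is 1-Lipschitz and $x_*>yN^{50}$. This gives (B.2).

Otherwise $|\beta|y>N^{50}$. Both $f$ and $f+\log(sx_*)$ then have constant sign and modulus at least $N^{30}/2$ on $I$. If $f>0$, the relative variation is again $O(N^{-50})$. If $f<0$, then $\pi_m$ is within a factor $2$ of $e^{f+\log(sx_*)}$, so it is either at least $y$ throughout or at most $yN^{-40}$ throughout. This proves (B.2).

Call a date *heavy* if the first alternative holds or $c_m\ge yN^{-4}$. Put $x_1=yN^{-10}$, and let $\tau$ now be the first time that $X\ge x_1$.

By Lemma A.1(a) and (A.3), outside an event of probability $CN^{21}y^{-2}$, every date satisfies

$$
\pi_m<\max(X_m,x_1),\qquad |Z_m|\le N^2 .
$$

A step from below $x_1$ then ends below $2yN^{-8}$. A step from $I$ at a non-heavy date has size at most $2yN^{-2}$. Reaching $y$ therefore requires the $\mathcal F_\tau$-measurable event

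$$
F=\{X_\tau\le2yN^{-8},\text{ and some date }n\ge\tau\text{ is heavy}\}.
$$

Condition on $\mathcal F_\tau$ within $F$. Let $n$ be the first such date, and put

$$
X'_j=X_\tau+\sum_{\tau\le i<j}c_iZ_i,\qquad \tau\le j\le n .
$$

Under $Q$, the sum $X'_n-X_\tau$ is either zero or centered with bounded kurtosis. It is thus nonpositive with $Q$-probability at least $c$. By Cauchy–Schwarz, the same holds under $P$. Independently, $Z_n\le-2$ with probability at least $c$.

With probability $1-O(N^{-5})$, all later $|Z_i|\le N^2$ and all $|X'_j|>2yN^{-20}$. Indeed, if every $c_i$ in $X_j'$ is at most $yN^{-14}$, bounded shocks keep $X'_j\ge x_1/2$. Otherwise $X'_j$ has density at most $CN^{14}/y$.

All these events therefore occur together with probability at least $c$. When they do, $|X_j-X'_j|\le yN^{-37}$ up to the earlier of $n$ and the first exit from $I$, and that exit cannot be upward.

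If $X$ exits at some $j\le n$, then $X'_j<-2yN^{-20}$, so $X_j\le-yN^{-20}$. Otherwise $X_n\le3yN^{-8}\le\pi_n$, so $X_{n+1}\le-\pi_n\le-yN^{-20}$. By Lemma A.1(a),

$$
cP(F)\le P\big(\min_mX_m\le-yN^{-20}\big)\le CN^{40}y^{-2}.\qquad∎
$$

*Proof of Theorem 3.2.* We claim that

$$
P(X_N\ge y)\le N^{Ck}y^{-3/2}\qquad(y\ge1).\tag{B.3}
$$

For $y>C_1^N$, this is Chebyshev's inequality. For $y\le\min(x_*,C_1^N)$, either $y\le N^{Ck}$ and the claim is trivial, or Lemma B.2 applies to a free level in $[yN^{-Ck},y]$.

It remains to treat $x_*<y\le C_1^N$. By (A.1), $E_m(W_N/W_m)^2\le C$ for every admissible strategy. If $x_*\le N^{Ck}$, this gives $P(X_N\ge y)\le Cx_*^2y^{-2}$, which suffices.

Otherwise, choose a free $y_0\in[x_*N^{-Ck},x_*]$. At the first passage above $y_0$, we have $x_*+X\le4x_*N^2$ unless some $|Z_m|>N^2$. Conditional Chebyshev, Lemma B.2 and (A.3) give

$$
P(X_N\ge y)\le CN^{44}(x_*/y_0)^2y^{-2}+y^{-2}.
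$$

This proves (B.3).

Hence $\|X_N^+\|_{4/3}\le N^{Ck}$. For $g=C'\sqrt{k\log N}$ with $C'$ large, Hölder's inequality gives

$$
E[X_N^+;G>g]\le N^{Ck}e^{-g^2/8}\le1/N\le\lambda .
$$

Lemma A.1(c) now yields $1+\mathrm{So}\le e^{\lambda(g+C)}+\lambda$. ∎

## Appendix C: Constructions

### C.1 Proof of Theorem 3.3

Fix $\varepsilon\in(0,1/4]$. Take deterministic sequences with $N^{-0.27}\le\bar v_m\le\hat v_m$ and $\hat v_m\asymp N^{-1/4}$. Put

$$
\bar A_m=\sum_{i<m}\bar v_i^2,\qquad H=3\varepsilon^{-1}\log N .
$$

Consider an account $R_0=1$, $R_{m+1}=R_m+\pi_m(R_m)Z_m$, where

$$
0\le\pi_m(x)\le\hat v_m\min\big\{x^+,e^{(1-\varepsilon)/(2\hat v_m^2)}\big\}+e^{-N/2}\qquad\text{for all }x,\tag{C.1}
$$

$$
\pi_m(x)\ge(1+\varepsilon)\bar v_mx\qquad\text{when }e^{-H}\le xe^{-\bar A_m/2}\le1.\tag{C.2}
$$

**Lemma C.1** (Growth of the account). *The norm $\|R_N^-\|_2$ is negligible. Suppose further that $\sum v_m\ge\Sigma_0\ge\sqrt N$ for every sequence satisfying*

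$$
0\le v_m\le\hat v_m+N^{-2},\qquad \sum v_m^2\ge\bar A_N-5N^{0.43}.\tag{C.3}
$$

*Then $\log ER_N\ge(1-o(1))\lambda N^{-1/2}\Sigma_0$.*

*Proof.* Split $\pi_m=\pi'_m+\pi''_m$ into nonnegative parts bounded by the two terms in (C.1). With $z_m=1/\hat v_m$, put

$$
d_m=\pi'_m(Z_m+z_m)^-+e^{-N/2}|Z_m| .
$$

Since $R_m^+\ge z_m\pi_m'$,

$$
R_{m+1}^-\le R_m^-+d_m,\qquad R_{m+1}^+\le R_m^++\pi'_mZ_m+d_m .
$$

The second inequality and (A.1)–(A.2) give $ER_m^+\le e^{CN^{1/4}}$. Also $(\pi'_m)^2\le R_m^+e^{(1-\varepsilon)z_m^2/2}$. By (A.2), $\|d_m\|_2$ is negligible, and hence so is $\|R_N^-\|_2$.

Use (A.5) with $v_m=\pi_m(R_m)/R_m$, and put $y_m=U_me^{-\bar A_m/2}$. Stop, setting later $v_m$ to zero, once $y_m<e^{-H}$ or a shock $|Z_i|>N^{1/5}$ has occurred. Before stopping, $U_m=R_m$, and Lemma A.2 gives

$$
\tilde E_my_{m+1}^{-\varepsilon}=y_m^{-\varepsilon}\exp\Big(\tfrac\varepsilon2\big[\bar v_m^2-(1-\varepsilon)v_m^2\big]+O(e_m)\Big).
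$$

If $y_m\le1$, the exponent is negative by (C.2), since $e_m=o(v_m^2)$. If $y_m>1$, the expected increase is at most $CN^{-1/2}$. The stopped expectation is thus at most $C\sqrt N$.

It follows that $y$ falls below $e^{-H}$ before a large shock with $\tilde P$-probability $O(N^{-5/2})$. Large shocks and failures of (A.6) have negligible probability.

On the remaining event, $R_N=U_N$ and $\log U_N\ge\bar A_N/2-H$, so (C.3) holds. Therefore

$$
ER_N\ge\big(1-O(N^{-5/2})\big)e^{(1-o(1))\delta\Sigma_0}-ER_N^- .
$$

Since $\delta\Sigma_0\ge c/N$, the claim follows. ∎

*Proof of Theorem 3.3.* Lemma A.4 gives the upper bound on $\Gamma_N(\mathcal A)$, and (i) will give the matching lower bound.

The gain $R_N-1$ has downside norm at most $1+$ negligible. Its value of $\log(1+\mathrm{So})$ therefore obeys the lower bound of Lemma C.1. We choose positions and then realize them by networks.

*Step 1: a staircase.* Given $r>1+\varepsilon$, put $\omega=(r/(1+\varepsilon))^{1/3}$. Consider the step function equal to $(1+\varepsilon)\omega^{j+2}$ on $[\omega^j,\omega^{j+1})$. Start at the largest $j$ with $\omega^j<e^{-H}$, and keep the function constant on $[1,\infty)$. Below the first step, use the value $e^{-N-1}$.

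Replace the jumps of its logarithm by sufficiently steep sigmoids. This gives an affine combination $\phi$ of $O(1+H/\log\omega)$ sigmoids with

$$
e^{\phi(y)}\le r\min(y^+,1)+e^{-N}\ \text{ for all }y,\qquad e^{\phi(y)}\ge(1+\varepsilon)y\ \text{ on }[e^{-H},1].
$$

If $\hat v_m=r\bar v_m$ and $\hat v_m^2\bar A_m\le1-\varepsilon$, then (C.1) and (C.2) hold for

$$
\pi_m(x)=\bar v_m\exp\big(\bar A_m/2+\phi(xe^{-\bar A_m/2})\big).\tag{C.4}
$$

*Step 2: parameters.* For (i), let

$$
v_*(t)=\max(2/17,\ 2t-2/17)^{-1/4}.
$$

This function is nonincreasing, and direct integration gives

$$
v_*(t)^2\int_0^tv_*^2\le1,\qquad\int_0^1v_*=c_*,\qquad\int_0^1v_*^2=\sqrt{32/17}.
$$

Use $n=\lceil1/\varepsilon\rceil$ time blocks and $r=1+3\varepsilon$. On the block $(i-1)/n\le m/N<i/n$, set

$$
\hat v_m=(1-\varepsilon)N^{-1/4}v_*(i/n),\qquad \bar v_m=\hat v_m/r .
$$

Then $\hat v_m^2\bar A_m\le1-\varepsilon$ for large $N$. With $v'_m=\hat v_m+N^{-2}$, condition (C.3) implies

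$$
\sum(v'_m-v_m)\le\frac{\sum(v_m'^2-v_m^2)}{\min\hat v_m}\le C\varepsilon N^{3/4},
$$

where $C$ is absolute. So we may take $\Sigma_0=(c_*-C\varepsilon)N^{3/4}$ for small $\varepsilon$. The staircase has $O_\varepsilon(\log N)$ steps.

For (ii), use one block, $\varepsilon=1/4$, $\hat v_m=N^{-1/4}$ and $r=N^\kappa$, with fixed $\kappa\in(0,1/50]$. Then $\bar A_N=N^{1/2-2\kappa}$. Since $\sum v_m\ge\sum v_m^2/\max v_m$, we may take $\Sigma_0=\frac12N^{3/4-2\kappa}$. There are $O(1/\kappa)$ steps, so we choose $\kappa$ to be a large constant multiple of $1/h$.

For (iii), take $\varepsilon=1/4$, $\hat v_m=N^{-1/4}$ and $r=4$. Extend the staircase to $e^{\bar A_N/2}=e^{\sqrt N/32}$, and replace its logarithmic jumps by steep linear ramps. The time-independent position $\pi(x)=\bar v\,e^{\phi(x)}$ satisfies (C.1) and (C.2), with $\Sigma_0=N^{3/4}/32$. Its logarithm is a one-hidden-layer ReLU network with $O(\sqrt N)$ nodes and pieces.

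*Step 3: realization.* Fix $N$. For $\eta>0$, take the logit

$$
f(t_m,w)=\log\frac{\eta}{sw_0}+\log\pi_m\Big(1+\frac{w-w_0}\eta\Big).\tag{C.5}
$$

As $\eta\downarrow0$, the scaled position $sw\psi(f)/\eta$, viewed as a function of $x=1+(w-w_0)/\eta$, tends locally uniformly to $\pi_m(x)$. It is bounded by $(w/w_0)\sup\pi_m$, and $W_m/w_0\le\prod(1+s|Z_i|)$. Dominated convergence gives

$$
(W_N-w_0)/\eta\to R_N-1\quad\text{in }L^2 .
$$

This proves (iii).

For (i) and (ii), the same domination shows that it suffices to approximate (C.5) by sigmoid networks, at the finitely many dates and locally uniformly in $w$.

On block $i$, (C.5) is an affine function of $m$ plus $\phi(y_i)$, where $y_i=l'e^{l_i}$ with $l',l_i$ affine in $(m,w)$. For affine $l$, we have $e^M\psi(l-M)\to e^l$ as $M\to\infty$. A difference quotient of two such nodes approximates $y_i$. Hence $O(n)$ first-layer nodes approximate all the $y_i$, the date $m$, and the block indicators $I_i$.

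In the second layer, use

$$
\psi\big(l-M(1-I_i)\big)\to I_i\psi(l),
$$

where $l$ is now affine in $y_i$ or $m$. This supplies each sigmoid of $I_i\phi(y_i)$, and the term $I_i$. A difference quotient supplies $I_im$. The width is thus $O(n)$ times the number of steps.

Any further layer passes the result on, through $4M(\psi(f/M)-1/2)\to f$. This proves (i), after rescaling $\varepsilon$, and (ii). ∎

### C.2 Proof of Corollary 3.4

Let a gain $X_N$ have mean $a>0$ and semideviation $d=\|(X_N-a)^-\|_2$. Then

$$
4\rho(a-\rho d^2)\le(a/d)^2\le\mathrm{So}^2.\tag{C.6}
$$

For the stated network classes, Theorems 3.1 and 3.2 give $\mathrm{So}\to0$ uniformly. These classes also approximate the all-cash strategy, so $4\rho V_N(\mathcal C;\rho)\to0$.

Now take the account from case (i), and write $\bar R=ER_N$. We have

$$
\liminf\bar R\ge e^{(c_*-C\varepsilon)x},\qquad \bar R\le(1+S)(1+o(1)),\qquad 1+S\to e^{c_*x}.
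$$

Set $\eta=(\bar R-1)/(2\rho\bar R^2)\le1/\rho$ and $W_m=w_0+\eta(R_m-1)$. By (C.4), $\sup\pi_m\le e^{0.7\sqrt N}$. The amount invested is therefore

$$
\eta\pi_m/s\le w_0e^{-0.3\sqrt N}\le w_0/(N+1).
$$

A period loses at most the amount invested, so the strategy is admissible. The semideviation of $R_N$ is at most $\bar R+o(1)$, which gives

$$
4\rho V_N(\mathcal A;\rho)\ge(1-1/\bar R)^2-o(1).
$$

Conversely, for any gain $X_N$ as above, the gain $X_N+a(R_N-1)$ has mean $a\bar R$ and downside norm at most $d+a\|R_N^-\|_2$. Hence $a/d\le S/(\bar R-o(1))$. Insert this into (C.6), let $N\to\infty$, and then let $\varepsilon\downarrow0$. Both bounds tend to $(1-e^{-c_*x})^2$. ∎
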